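# The price of transforming the scores in structured functional additive regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Structured functional additive regression maps each functional principal component score to the unit interval by a distribution function, and then fits a sparse additive model in a Sobolev space. The map is usually treated as a harmless convenience. We show that it determines the rate of convergence. Under the functional linear model with a Gaussian predictor, the customary normal distribution function gives the exact rate $(n\log n)^{-1/4}$, rather than $n^{-2/5}$, and no data-driven choice of smoothing parameters does better. Tuning the penalty to remove even one irrelevant component slows this to $n^{-1/10}(\log n)^{-2/5}$. We find the exact rate for a general class of transformations, and an integral test for the rates that some transformation attains. None attains $n^{-2/5}$, the threshold being $n^{-2/5}(\log\log n)^{3/10}$. A Student distribution function comes within a logarithmic factor of $n^{-2/5}$, and keeps the full rate on the model built from the normal one. All results concern estimated scores.

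**Keywords:** Additive models; Component selection; Functional linear model; Principal components; Probability integral transform; Smoothing spline.

## 1. Introduction

The functional linear model expresses the mean of a scalar response as a linear combination of the functional principal component (FPC) scores $\xi_k$ of a random curve $X$. Müller and Yao (2008) replaced the linear terms by unknown smooth functions. To select among these functions, Zhu, Yao and Zhang (2014) considered the model

$$E(Y\mid X)=b_0+\sum_{k=1}^s f_{0k}(\zeta_k),\qquad \zeta_k=\Psi(\xi_k/\lambda_k^{1/2}).\tag{1}$$

Here $\lambda_k=\mathrm{var}(\xi_k)$, $\Psi$ is a cumulative distribution function (CDF), and each $f_{0k}$ lies in the second-order Sobolev space on $[0,1]$. They fitted (1) with the COSSO penalty of Lin and Zhang (2006), named the procedure CSE-FAM, and obtained the rate $n^{-2/5}$ for a wide range of $\Psi$. The normal CDF, which makes Gaussian scores uniform, is the usual choice. The same device appears in Wong, Li and Zhu (2019) and Sang, Wang and Cao (2020).

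Although this rate does not involve $\Psi$, the model does. Moreover, Sobolev functions on $[0,1]$ are bounded, so for Gaussian $X$ no version of (1) contains a non-constant functional linear model. What does the procedure achieve when the linear model that it sets out to extend is true, and which transformation is best? We answer both questions by holding the regression fixed and varying $\Psi$.

Related effects are known in numerical analysis. Grosch and Orszag (1977) and Boyd (1982) found algebraic maps of unbounded domains preferable to exponential ones. Owen (2006) studied integrands with the boundary singularities that quantile transforms create. Potts and Weidensager (2024) analysed least squares after a CDF transformation, for functions that remain smooth after it. In statistics, Rice and Rosenblatt (1983) showed that boundary bias can govern the error of a smoothing spline, and Fischer and Steinwart (2020) bounded the error of kernel ridge regression for targets outside the kernel space.

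The closest statistical result is that of Li, Zhang and Lin (2023), who obtained matching upper and lower bounds for kernel ridge regression. They assume independent covariates, one non-random smoothing parameter and target coefficients of exact power order. Our polynomial exponents agree with their bias–variance formula once the decay of the coefficients is known. Here that decay has to be derived from $\Psi$, and the comparison between transformations turns on its slowly varying factors. In addition, the covariates are estimated and dependent, and our main lower bounds hold simultaneously over all component-specific smoothing parameters. To our knowledge, the dependence of the rate on $\Psi$ has not been determined before.

Section 2 describes the estimators and states the results. Section 3 compares particular transformations, and Section 4 contains concluding remarks. Details of the estimation and all proofs are given in the appendices.

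## 2. Functional additive regression on transformed scores

### 2.1. Model and estimators

Let $z_{ik}=\xi_{ik}/\lambda_k^{1/2}$ be the standardized scores of the $i$th curve, and suppose that

$$y_i=\eta_i+\epsilon_i,\qquad \eta_i=b_0+\sum_{k=1}^s g_k(z_{ik}),\qquad i=1,\dots,n,\tag{2}$$

with $s$ fixed. The *linear model* is the case $g_k(z)=\beta_kz$, with the $\beta_k$ not all zero. The covariates used for fitting are $\hat\zeta_{ik}=\Psi(\hat z_{ik})$, where $\hat z_{ik}$ are the estimated standardized scores of Appendix A.

Let $H$ be the second-order Sobolev space on $[0,1]$, with seminorm

$$\|h\|^2=\{h(1)-h(0)\}^2+\int_0^1h''(u)^2\,du$$

and associated bilinear form $\langle\cdot,\cdot\rangle$. Let $\mathcal F^s$ consist of the functions $f(\boldsymbol u)=b+\sum_k f_k(u_k)$ with $f_k\in H$, and put $J(f)=\sum_k\|f_k\|$. Constants are absorbed into $b$. We identify a function $f$ with the vector of values $f(\hat{\boldsymbol\zeta}_i)$, and write $(v,w)_n=n^{-1}\sum_iv_iw_i$ and $\|v\|_n^2=(v,v)_n$. The CSE-FAM estimator $\hat f$ minimizes

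$$\|y-f\|_n^2+\tau_n^2J(f),\qquad f\in\mathcal F^s.\tag{3}$$

For lower bounds we use the larger family of additive smoothing splines $\hat f_\omega$, which minimize

$$\|y-f\|_n^2+\sum_{k=1}^s\omega_k\|f_k\|^2,\qquad \omega\in(0,\infty]^s,\tag{4}$$

where $\omega_k=\infty$ removes component $k$. With data-dependent $\omega$, this family includes $\hat f$ and its one-step and adaptively weighted versions.

We measure the error of the fitted values by

$$\delta(f)=\|f-\eta\|_n,\qquad \delta_n^*=\inf_\omega\delta(\hat f_\omega).$$

Thus $\delta_n^*$ is the error of an oracle who tunes (4) knowing $\eta$. We call $r_n$ the *exact rate* if both of the following hold:

- $\delta(\hat f)=O_p(r_n)$ for some non-random sequence $\tau_n$;
- $P(\delta_n^*\ge cr_n)\to1$ for some $c>0$.

### 2.2. Theoretical properties

Write $\Phi$ and $\varphi$ for the CDF and density of $Z\sim N(0,1)$. Conditions (b.1)–(b.2) in Appendix B require a Gaussian predictor that is fully or densely observed. The remaining conditions are as follows.

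(a.1) Each $g_k$ has a continuous derivative of at most polynomial growth, and $Eg_k(Z)=0$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the curves and their measurements.

(a.2) The CDF $\Psi$ does not depend on $n$, and has a bounded, continuous and positive density $\psi$.

(a.3) The density $\psi$ is even and three times continuously differentiable. There are $\alpha\in[-1,1]$ and $\kappa\in[0,1]$ such that $\theta=-\psi'/\psi$ satisfies, as $z\to\infty$,

$$\theta(z)\asymp z^\alpha,\qquad |\theta'(z)|+|\theta''(z)|=O(z^\alpha),\qquad \theta(z)/z\to\kappa,$$

and $z\theta(z)\ge1$ for all large $z$.

We assume (a.1), (a.2), (b.1) and (b.2) throughout. Condition (a.3), used only where stated, covers the normal, logistic and Student CDFs.

**Theorem 1.** Assume the linear model and (a.3). Let $x_n$ be the largest root of $n\varphi(x)^{5/4}\psi(x)^{3/4}=x^{6-2\alpha}$. Then the exact rate is

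$$r_n=n^{-2/5}\,x_n^{(2\alpha-1)/10}\,\psi(x_n)^{-3/10}.\tag{5}$$

In particular, it is $(n\log n)^{-1/4}$ for $\Psi=\Phi$.

Heavier tails of $\Psi$ give better rates. The next result identifies the limit of this improvement, with no tail condition on the competing transformations.

**Theorem 2.** Assume the linear model. Let $L:[1,\infty)\to[1,\infty)$ be non-decreasing with $L(2v)=O\{L(v)\}$, and put $r_n=n^{-2/5}L(\log n)$. The following statements are equivalent.

(i) For some $\Psi$ satisfying (a.2), $\delta_n^*=O_p(r_n)$.

(ii) For some $\Psi$ satisfying (a.2) and (a.3), $r_n$ is the exact rate.

(iii) $\displaystyle\int_1^\infty\frac{dv}{v\,L(v)^{10/3}}<\infty$.

Hence no transformation attains $n^{-2/5}$, or even $n^{-2/5}(\log\log n)^{3/10}$, whereas every larger power of $\log\log n$ is attained.

So far the penalty has been tuned for estimation alone. Selection and estimation are known to call for different amounts of lasso-type shrinkage (Zou, 2006). The normal CDF makes this conflict severe.

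**Theorem 3.** Assume the linear model and $\Psi=\Phi$, and put $\gamma_n=n^{-1/10}(\log n)^{-2/5}$.

(i) If $\beta_k=0$, then for every non-random $\tau_n>0$ and every $c_n\downarrow0$,

$$P\{\hat f_k=0\ \text{ and }\ \delta(\hat f)\le c_n\gamma_n\}\to0.$$

(ii) Let $\tau_n^2=T_nn^{-1/2}$, where $T_n\to\infty$ and $T_n\le\log n$. Then $\delta(\hat f)=O_p(T_n^{1/2}\gamma_n)$, and $\{k:\hat f_k\ne0\}=\{k:\beta_k\ne0\}$ with probability tending to one.

Since $T_n$ may diverge arbitrarily slowly, $\gamma_n$ is the sharp cost of selection. Our last theorem shows that slow convergence under $\Phi$ is not peculiar to linear components, and that a heavier tail sacrifices no polynomial rate slower than $n^{-2/5}$.

**Theorem 4.** Consider the general model (2), and let $\Psi_1$ satisfy (a.2) and (a.3) with $\kappa=0$.

(i) Suppose that $\delta_n^*=O_p(n^{-\varrho})$ under $\Phi$, for some $\varrho>1/4$. Then each $g_k$ has finite limits at $\pm\infty$, and $|g_k(\pm z)-g_k(\pm\infty)|=O(e^{-cz^2})$ for some $c>0$.

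(ii) Suppose that $\delta_n^*=O_p(n^{-\varrho})$ under $\Phi$ with $\varrho<2/5$, or that $\varrho=2/5$ and all $g_k\circ\Phi^{-1}$ belong to $H$. Then $\delta(\hat f)=O_p(n^{-\varrho})$ under $\Psi_1$, for some non-random $\tau_n$.

(iii) Suppose that each $g_k$ has a continuous second derivative of at most polynomial growth. Then $\delta(\hat f)=O_p(n^{-2/5+o(1)})$ under $\Psi_1$, for some non-random $\tau_n$.

## 3. Comparison of transformations

Table 1 evaluates (5), using $x_n^2\sim8\log n/(5+3\kappa)$ and the equation that defines $x_n$.

**Table 1.** Exact rates under the linear model.

| Transformation | $(\alpha,\kappa)$ | Exact rate |
|---|---|---|
| $\Phi(z)$ | $(1,1)$ | $(n\log n)^{-1/4}$ |
| $\Phi(\kappa^{1/2}z)$, $0<\kappa<1$ | $(1,\kappa)$ | $n^{-2/(5+3\kappa)}(\log n)^{4/(5+3\kappa)-3/4}$ |
| $1/(1+e^{-z})$ | $(0,0)$ | $n^{-2/5}(\log n)^{-1/20}\exp\{(18\log n/125)^{1/2}\}$ |
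| Student $t_\nu$, any scale | $(-1,0)$ | $n^{-2/5}(\log n)^{3\nu/20}$ |
| Tails $\psi(z)\propto z^{-1}(\log z)^{-1-b}$, $b>0$ | $(-1,0)$ | $n^{-2/5}(\log\log n)^{3(1+b)/10}$ |

The transformation that makes the scores uniform is the worst in the table. It compresses the tails into intervals too short for the spline to resolve.

The same contrast holds for bounded, infinitely smooth effects. Suppose that each non-zero component is, up to centring, $\tanh z$, $\arctan z$, $\sin z$ or a polynomial, and that there is at least one such component. By Theorem 4, the normal CDF cannot give $n^{-\varrho}$ for any $\varrho>1/4$, while every Student CDF gives $n^{-2/5+o(1)}$. The simulations reported by Zhu et al. (2014) generate the response from smooth functions of $\Phi(z_k)$, so this effect does not arise in them.

## 4. Discussion

The transformation is part of the smoothness assumption, and its tail sets how quickly a component must level off. In terms of rates, our results favour a Student CDF. This choice requires no change to the algorithm, keeps the rate $n^{-2/5}$ on the model built from $\Phi$, and nearly attains it for ordinary smooth functions of the raw scores.

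The lower bounds concern the estimators (3) and (4), and are not minimax bounds. Least squares fits the linear model at rate $n^{-1/2}$, and Theorem 2 does not cover added linear terms or transformations that change with $n$. The upper bounds establish the existence of a suitable $\tau_n$ without analysing a rule for selecting it. We have not treated non-Gaussian predictors, diverging $s$, out-of-sample error or finite-sample performance.

## Appendix A: Details of the estimation

Let $\hat X_i$ be the reconstructed curves, and let $\hat\mu$ and $\hat G$ be their sample mean and covariance, with divisor $n$. Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $\hat G$, and put

$$\hat z_{ik}=\hat\lambda_k^{-1/2}\int(\hat X_i-\hat\mu)\hat\phi_k .$$

For the analysis, signs are chosen so that $\int\hat\phi_k\phi_k\ge0$, where $\phi_k$ is the population eigenfunction. Ties are resolved by a rule depending only on $\hat G$. The matrix $\hat Z=(\hat z_{ik})$ satisfies $\hat Z^\top\mathbf 1=0$ and $\hat Z^\top\hat Z=nI_s$.

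A minimizer of (3) exists (Lin and Zhang, 2006, Theorem 1), and its fitted values are unique by convexity. The fit $f=\hat f_\omega$ is characterized by $(y-f,1)_n=0$ and, for each $k$ with $\omega_k<\infty$,

$$\omega_k\langle f_k,h\rangle=(y-f,h(\hat\zeta_{\cdot k}))_n,\qquad h\in H.\tag{6}$$

Differentiating (3) in its non-zero components gives (6) with $\omega_k=\tau_n^2/(2\|\hat f_k\|)$. Hence $\delta(\hat f)\ge\delta_n^*$ for every $\tau_n$.

## Appendix B: Technical assumptions and proofs

(b.1) The process $X$ is a Gaussian element of $L^2(\mathcal T)$, and $\lambda_1>\dots>\lambda_s>\lambda_{s+1}$.

(b.2) For each $n$, the pairs $(X_i,\hat X_i)$ are independent, identically distributed and jointly Gaussian, with $E\|\hat X_i-X_i\|_{L^2}^2=O(n^{-1})$.

Condition (b.2) holds for fully observed curves. It also holds in the dense design of Zhu et al. (2014, Lemma 1) with Gaussian measurement errors and a common grid and bandwidth.

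Below, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one. The lemmas also hold along subsequences of $n$. Put $f_0(\boldsymbol u)=b_0+\sum_kg_k\{\Psi^{-1}(u_k)\}$, which need not belong to $\mathcal F^s$.

The first lemma handles the estimated scores. It uses the classical comparison between part of a random orthogonal matrix and a Gaussian matrix; see Diaconis, Eaton and Lauritzen (1992).

**Lemma 1.** (i) For large $n$, the joint law of any fixed set of at most $\lceil n/2\rceil$ rows of $\hat Z$ is bounded by $C$ times the law of independent $N(0,I_s)$ vectors.

(ii) $\|\eta-f_0\|_n=O_p(n^{-1/2}\log^Cn)$. In the linear model it is $O_p(n^{-1/2})$.

*Proof.* Let $O$ be an orthogonal matrix with $O\mathbf 1=\mathbf 1$. Replacing $\hat X_i$ by $\sum_jO_{ij}\hat X_j$ preserves the joint law of the curves, leaves $\hat\mu$ and $\hat G$ unchanged, and sends $\hat Z$ to $O\hat Z$. Thus $\hat Z$ is uniform on the matrices satisfying its two constraints. This is the conditional law of independent $N(0,I_s)$ rows $w_i$, given that $U_n=\sum_i(w_i,w_iw_i^\top)$ equals its mean $(0,nI_s)$.

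Let $p_n$ be the density of $U_n$, in dimension $d=s(s+3)/2$. It is bounded and continuous for large $n$, by the normal–Wishart decomposition. The likelihood ratio of $n'$ rows is $p_{n-n'}(EU_n-U_{n'})/p_n(EU_n)$. For independent, identically distributed vectors with non-singular covariance, a bounded density of some partial sum implies uniform convergence of the standardized densities to the normal density (Bhattacharya and Rao, 1976, Theorem 19.1). So the numerator is at most $Cn^{-d/2}$ and the denominator is at least $cn^{-d/2}$. This proves (i).

By (b.2), the errors in $\hat\mu$ and $\hat G$ are $O_p(n^{-1/2})$ in the $L^2$ and Hilbert–Schmidt norms. Under (b.1), the errors in $\hat\lambda_k$ and $\hat\phi_k$ are at most a constant times the error in $\hat G$ (Bosq, 2000, Lemmas 4.2 and 4.3). Therefore $\|\hat z_{\cdot k}-z_{\cdot k}\|_n=O_p(n^{-1/2})$. By (i), all $|z_{ik}|$ and $|\hat z_{ik}|$ are at most $2(\log n)^{1/2}$ w.h.p. The mean value theorem gives (ii). □

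Consequently, any $O_p$, $o_p$ or w.h.p. statement for independent Gaussian scores holds on each half of the sample. Bounds for full-sample averages follow by combining the halves. We use this without further comment.

Let $\pi$ be the law of $\Psi(Z)$, and let $\|\cdot\|_2$ be the norm of $L^2(\pi)$ or $L^2(\pi^{\otimes s})$. We centre all components under $\pi$, and write $H_0$ for the centred members of $H$. Note that

$$\|h'\|_\infty\le\sqrt2\,\|h\|,\qquad \|h\|_\infty\le\|h\|_2+\sqrt2\,\|h\|.\tag{7}$$

The embedding of $H_0$ in the centred part of $L^2(\pi)$ is compact and injective, with dense range. Hence the latter space has an orthonormal basis $e_1,e_2,\dots$ that is orthogonal in $H_0$, with $\|e_l\|^2=1/\rho_l$ and $\rho_l\downarrow0$.

Write $e_{kl}(\boldsymbol u)=e_l(u_k)$, and let $f_{kl}$ be the corresponding coefficient of an additive function $f$. Let $V_m$ be the span of $1$ and the $e_{kl}$ with $l\le m$. Let $P_m$ be the $L^2$ projection onto $V_m$, and put $f^>=f-P_mf$ and $\|f\|^2=\sum_k\|f_k\|^2$.

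Finally, let $\Lambda(m)$ be the least constant such that

$$\|h\|_\infty^2\le\Lambda(m)(\|h\|_2^2+m^{-4}\|h\|^2),\qquad h\in H.$$

By (7), $\Lambda(m)\le4m^4$. An integer sequence $m\to\infty$ is *moderate* if $\Lambda(m)\le n^{1-c}$ eventually, for some $c>0$. We always write $t=(m/n)^{1/2}$.

**Lemma 2.** We have $\rho_l\asymp l^{-4}$. If $m\to\infty$, then w.h.p.

$$|(\epsilon,f)_n|\le Ct(\|f\|_n+m^{-2}\|f\|)\quad\text{for all }f\in\mathcal F^s.\tag{8}$$

If $m$ is moderate, then w.h.p., for all $f\in\mathcal F^s$,

$$\tfrac12\|P_mf\|_2^2\le\|P_mf\|_n^2\le2\|P_mf\|_2^2,\qquad \|f^>\|_n\le Cm^{-2}\|f^>\|.\tag{9}$$

The bounds (9) also hold on each half of the sample.

*Proof.* We use a partition argument in the manner of Birman and Solomyak (1967). Given any probability measure on $[0,1]$, choose at most $2j+1$ points, including 0 and 1, so that each intervening open interval $I$ has length and mass at most $1/j$. If $h$ vanishes at these points, Rolle's theorem gives $\sup_Ih^2\le|I|^3\int_Ih''^2$. So the mean of $h^2$ is at most $j^{-4}\|h\|^2$.

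Applied to $\pi$, this gives $\rho_l\le Cl^{-4}$ by the min–max principle. The reverse bound follows from the span of $l+1$ disjoint bumps of width comparable to $1/l$ in $[1/4,3/4]$, where the density of $\pi$ is bounded below.

Now apply the partition bound to the $s$ empirical marginals. The eigenvalues $\nu_j$ of $\|\cdot\|_n^2$ relative to $\|\cdot\|_n^2+m^{-4}\|\cdot\|^2$ then satisfy $\nu_j\le\min\{1,C(m/j)^4\}$. Given the curves,

$$\sup_f\frac{(\epsilon,f)_n^2}{\|f\|_n^2+m^{-4}\|f\|^2}$$

has the law of $\sigma^2n^{-1}\sum_j\nu_jZ_j^2$, with independent standard normal $Z_j$. Its mean is at most $Cm/n$ and its variance at most $Cm/n^2$. This proves (8).

For (9) we use Lemma 1 of Oliveira (2010). If $v_1,\dots,v_N$ are independent copies of a vector $v$ in a separable Hilbert space, with $|v|\le R$ and $\|E(v\otimes v)\|_{\rm op}\le1$, then

$$P\Big\{\Big\|\frac1N\sum_iv_i\otimes v_i-E(v\otimes v)\Big\|_{\rm op}\ge w\Big\}\le(2N)^2\exp\Big\{-\frac{Nw^2}{R^2(16+8w)}\Big\}.$$

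Apply this to the evaluation functionals on $\mathcal F^s$ with squared norm $\|f\|_2^2+m^{-4}\|f\|^2$, for which $R^2\le1+s\Lambda(m)$. Uniformly in $f$,

$$\big|\|f\|_n^2-\|f\|_2^2\big|\le o_p(1)(\|f\|_2^2+m^{-4}\|f\|^2),$$

on each half and hence on the whole sample. Since $\rho_l\asymp l^{-4}$, (9) follows. □

**Lemma 3.** There is $C_0$ such that, if $m\to\infty$ and $\tau_n^2\ge C_0m^{-2}t$, then w.h.p., for all $\tilde f\in\mathcal F^s$,

$$\delta(\hat f)^2+\tau_n^2J(\hat f)\le C\{\delta(\tilde f)^2+\tau_n^2J(\tilde f)+t^2\}.$$

The same holds if a given component is constrained to vanish both in (3) and in $\tilde f$.

*Proof.* With $d=\hat f-\tilde f$, minimality gives

$$\|d\|_n^2+\tau_n^2\{J(\hat f)-J(\tilde f)\}\le2(y-\tilde f,d)_n.\tag{10}$$

By (8), the right side is at most $\{2\delta(\tilde f)+Ct\}\|d\|_n+Ctm^{-2}\{J(\hat f)+J(\tilde f)\}$. Take $C_0=2C$ and rearrange. □

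The next lemma makes the lower bounds uniform in $\omega$. Write $\mathrm{dist}_n$ for distance in $\|\cdot\|_n$.

**Lemma 4.** There are $c_1,C_1>0$, depending only on $\Psi$, $s$ and $\sigma$, such that for every moderate $m$, w.h.p.,

$$\delta_n^*\ge c_1t\qquad\text{or}\qquad\mathrm{dist}_n(\eta,V_m)\le C_1t.$$

*Proof.* None of the events used below depends on $\omega$. Let $f=\hat f_\omega$, $\delta=\delta(f)$ and $\omega_*=\min_k\omega_k$. Taking $h=f_k^>$ in (6), and using (8) and (9), gives $\omega_k\|f_k^>\|\le Cm^{-2}(\delta+t)$. Therefore

$$\|f^>\|_n\le C(\delta+t)/(m^4\omega_*).$$

If $\omega_*\ge m^{-4}$, it follows that $\mathrm{dist}_n(\eta,V_m)\le C(\delta+t)$. It remains to show that $\omega_*<m^{-4}$ forces $\delta\ge c_1t$.

Suppose that $\omega_k=\omega_*<m^{-4}$, and let $\bar f$ be the empirical projection of $\eta$ onto $V_m$. Since $P_mf-\bar f$ is the empirical projection of $f-\eta-f^>$, we have $\|P_mf-\bar f\|_2\le C(\delta+t)/(m^4\omega_*)$. Taking $h=e_l$ in (6) gives

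$$(\epsilon,e_{kl})_n-\omega_*\bar f_{kl}/\rho_l=(f-\eta,e_{kl})_n+\omega_*(f_{kl}-\bar f_{kl})/\rho_l .$$

Regard both sides as vectors indexed by $l\le m'=\lceil\vartheta m\rceil$, where $0<\vartheta<1$ is fixed. The right side has Euclidean norm at most $C\delta+C\vartheta^4t$.

The norm of the left side is at least the distance from $\{(\epsilon,e_{kl})_n\}_{l\le m'}$ to a line determined by the curves. Given the curves, this vector is centred Gaussian, with covariance at least $\sigma^2I/(2n)$ by (9). Its squared distance from the line therefore stochastically dominates $\sigma^2\chi^2_{m'-1}/(2n)$, and exceeds $\sigma^2\vartheta t^2/4$ w.h.p. for all $k$. Thus $\sigma\vartheta^{1/2}t/2\le C\delta+C\vartheta^4t$. A sufficiently small $\vartheta$ gives the claim. □

Define

$$A(m)=\|f_0-P_mf_0\|_2^2,\qquad S(m)=\|P_mf_0\|^2,\qquad D(m)=\sum_k\sum_{l\le m}(f_0)_{kl}^2/\rho_l^2 .$$

In Lemmas 5 and 6, $a$ is a positive function that is regularly varying with index $-p\le-1$, and we assume that $\Lambda(m)\le m^{p+o(1)}$. Choose integers $m_n$ with $m_n/a(m_n)\sim n$, and put $t_n=(m_n/n)^{1/2}$. Every sequence $m\to\infty$ with $m\le Cm_n$ is then moderate. If $A=O(a)$, summation over dyadic blocks gives

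$$S(m)\le C\sum_{2^j\le m}2^{4j}a(2^j),\qquad D(m)\le C\sum_{2^j\le m}2^{8j}a(2^j).\tag{11}$$

These bounds are $O\{m^4a(m)\}$ if $p<4$, and $O\{m^8a(m)\}$ if $p<8$, respectively.

**Lemma 5.** Suppose that $n^c\le m\le Cm_n$ and $A(m)/a(m)\ge cQ>0$, where $Q=\max_{1\le l\le m}A(l)/a(l)$. Then $\mathrm{dist}_n(\eta,V_m)^2\ge A(m)/4$ w.h.p.

*Proof.* The part of $P_mf_0$ with $2^j<l\le2^{j+1}$ has squared supremum norm at most $C\Lambda(2^{j+1})A(2^j)\le Qm^{o(1)}$. Hence $\|P_mf_0\|_\infty^2\le Qm^{o(1)}$. Also $\|P_mf_0\|_\infty^2\le C\Lambda(m)\le Cn$ and $nA(m)\ge cQm$.

Let $R=f_0-P_mf_0$, evaluated at independent Gaussian scores. Splitting according to whether all scores are at most $\log n$ in absolute value gives

$$ER^4\le Qm^{o(1)}A(m)+O(n^{-2})=o\{nA(m)^2\}.$$

By Chebyshev's inequality, the average of $R^2$ over the first half of the sample is $A(m)\{1+o_p(1)\}$.

The half-sample inner products of $R$ with the basis of $V_m$ have mean zero. The sum of their squares has mean at most $C\Lambda(m)A(m)/n=o\{A(m)\}$. By (9), the squared half-sample distance from $f_0$ to $V_m$ is therefore $A(m)\{1+o_p(1)\}$. The squared full-sample distance is at least half of this. Finally, $\|\eta-f_0\|_n^2=o_p\{A(m)\}$ by Lemma 1. □

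**Lemma 6.** (i) If $\delta_n^*=O_p(t_n)$, then $A=O(a)$.

(ii) In the linear model, if $A\asymp a$ and $p\le4$, then $t_n$ is the exact rate.

*Proof.* (i) Suppose that $A/a$ is unbounded, and let $m\to\infty$ through integers at which this ratio reaches a new maximum. Fix $T>1$ and put $n=\lceil m/\{Ta(m)\}\rceil$. Then $m\sim T^{1/(p+1)}m_n$ and $t^2\sim Ta(m)=o\{A(m)\}$. Along these sample sizes, Lemmas 4 and 5 give, w.h.p.,

$$\delta_n^*\ge c_1t\sim c_1T^{1/(2p+2)}t_n .$$

Since $T$ is arbitrary, $\delta_n^*$ is not $O_p(t_n)$.

(ii) For the lower bound take $m=\lceil\vartheta m_n\rceil$, with $0<\vartheta<1$. Then $A(m)\ge A(m_n)\ge ct_n^2$, whereas $t^2\sim\vartheta t_n^2$. For small $\vartheta$, Lemma 5 excludes the second alternative of Lemma 4.

For the upper bound take $m=m_n$ and $\tilde f=P_mf_0$. Markov's inequality and Lemma 1 give $\delta(\tilde f)=O_p(t)$. If $p<4$, then $J(\tilde f)\le Cm^2t$ by (11), and Lemma 3 with $\tau_n^2=C_0m^{-2}t$ completes the proof.

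Let $p=4$. Choose a fixed integer $T$ with $A(l)-A(Tl)\ge ca(l)$ for large $l$. If $Tl\le m$, the block $(l,Tl]$ contributes at least $cl^4a(l)$ to $S(m)$. Since $l^4a(l)$ is slowly varying, summing over any fixed number of disjoint blocks with $l\asymp m$ shows that $S(m)/\{m^4a(m)\}\to\infty$. Thus $v=m^{-2}S(m)^{1/2}$ satisfies $t=o(v)$.

Put $\tau_n^2=m^{-2}v$, $d=\hat f-\tilde f$, $Y=m^{-2}\|d^>\|$ and $N=\|P_md\|_2+Y$. Because $\|\hat f_k\|\le Cm^2(v+N)$,

$$\tau_n^2\{J(\hat f)-J(P_m\hat f)\}=\tau_n^2\sum_{k:\hat f_k\ne0}\frac{\|d_k^>\|^2}{\|\hat f_k\|+\|P_m\hat f_k\|}\ge\frac{c\,vY^2}{v+N}.$$

In the linear model, each non-zero $\tilde f_k$ has $\|\tilde f_k\|^2\asymp S(m)$. Convexity of the norm and the Cauchy–Schwarz inequality therefore give

$$\tau_n^2\{J(\tilde f)-J(P_m\hat f)\}\le C\tau_n^2\{D(m)/S(m)\}^{1/2}\|P_md\|_2\le CtN.$$

By (8) and (9), the right side of (10) is $O_p(t)N$, and $N\le C(\|d\|_n+Y)$ w.h.p. Substitution in (10) yields $vN^2/(v+N)\le O_p(t)N$. Since $t=o(v)$, we obtain $N=O_p(t)$, and hence $\delta(\hat f)=O_p(t)$. □

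We now calculate the approximation error of a linear component.

**Lemma 7.** Assume the linear model and (a.3). For large $m$, define $x$ and $a(m)$ by

$$m^4=\frac{x^4}{\varphi(x)\psi(x)^3},\qquad a(m)=x^{2\alpha-5}\varphi(x).$$

Then $a$ is regularly varying with index $-p$, where $p=4/(1+3\kappa)$. Moreover, $\Lambda(m)\le m^{p+o(1)}$ and $A\asymp a$.

*Proof.* Regular variation follows from $d\log m/dx\sim(1+3\kappa)x/4$ and $d\log a/dx\sim-x$. In particular, $\log m\asymp x^2$.

The bound on $\Lambda$ is already known if $\kappa=0$. If $\kappa>0$, the density of $\pi$, which equals $\varphi(z)/\psi(z)$ at $\Psi(z)$, is at least $b^{1/\kappa-1+o(1)}$ on $[b,1-b]$ as $b\to0$. Every $u\in[0,1]$ is within $b$ of an interval $I\subset[b,1-b]$ of length $b$. The rescaled Sobolev inequality gives

$$h(u)^2\le Cb^{-1}\int_Ih^2+Cb^3\|h\|^2\le b^{-1/\kappa+o(1)}\|h\|_2^2+Cb^3\|h\|^2 .$$

Taking $b=m^{-\kappa p}$ proves the bound.

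For the last assertion it suffices to treat the single component $q=\Psi^{-1}$. Primes on functions of $u=\Psi(z)$ denote derivatives in $u$, so that $q''=\theta(z)/\psi(z)^2$. Put $M=M(x)=x^\alpha/\psi(x)^2$. Then

$$m^4a(m)=\frac{M^2\psi(x)}{x},\qquad m^8a(m)=\frac{M^2x^3}{\varphi(x)\psi(x)^2}.\tag{12}$$

By (a.3) and integrability, $x\psi(x)$ eventually decreases to zero. Hence $M$ and $m^4a(m)$ eventually increase to infinity. For fixed $T$, the functions $\varphi$, $\psi$ and $M$ vary by bounded factors on $[x,x+T/x]$.

*Upper bound.* Fix a smooth function $K$ with $K(u)=-u$ near 0 and $K(u)=1-u$ near 1. Integration by parts gives

$$h(1)-h(0)=\int h''K-\int hK'',\qquad h\in H.\tag{13}$$

Let $0\le\chi\le1$ be a smooth function of $z$ that equals 1 for $|z|\le x$ and 0 for $|z|\ge x+1/x$, with $j$th derivative $O(x^j)$ for $j=1,2$. Define $\tilde q\in H$ by requiring $\tilde q=q$ for $|z|\le x$ and

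$$\tilde q''=\chi q''-\Delta(1-\chi)K,\qquad \Delta=\frac{\int\chi q''K-\int qK''}{1+\int(1-\chi)K^2}.$$

Then $|\Delta|\le CM$. For large $x$, (13) gives $\tilde q(1)-\tilde q(0)=\Delta$.

The function $W=\tilde q''+\Delta K=\chi(q''+\Delta K)$ has compact support in $(0,1)$. Using (13) again,

$$\langle\tilde q,h\rangle=\int(W''-\Delta K'')h\,du=\int\ell h\,d\pi,\qquad \ell=(W''-\Delta K'')\psi/\varphi .$$

By (a.3), the $j$th derivative of $W$ in $z$ is $O(x^jM)$ for $j\le2$. Since $W''=\psi^{-2}(\partial_z^2W+\theta\,\partial_zW)$, it follows from (12) that

$$\|\ell\|_2^2\le\frac{Cx^4M^2}{\psi(x)^2}\int_0^{x+1/x}\frac{dz}{\varphi(z)}\le Cm^8a(m).$$

The $l$th coefficient of $\tilde q$ is $\rho_l$ times that of $\ell$. Therefore $\|\tilde q^>\|_2^2\le\rho_m^2\|\ell\|_2^2\le Ca(m)$.

For $w\ge x$ we have $|(q-\tilde q)''\{\Psi(w)\}|\le CM(w)$. Taylor's formula and the monotonicity of $\psi$ give, for $z>x$,

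$$|(q-\tilde q)\{\Psi(z)\}|\le C\int_x^z(z-w)w^\alpha\,dw\le Cx^{\alpha-1}z(z-x)^2 .$$

The left tail is treated identically. Integrating against $\varphi$ gives $\|q-\tilde q\|_2^2\le Cx^{2\alpha-5}\varphi(x)$. Hence $A=O(a)$.

*Lower bound.* Let $h=P_mq$, and let $\ell=\sum_{l\le m}q_le_l/\rho_l$, where $q_l$ are the coefficients of $q$. By (11) and (12),

$$\|\ell\|_2^2\le Cm^8a(m),\qquad \|h\|^2\le Cm^4a(m)\log m\le CM^2x\psi(x)=o(M^2).$$

We have $\langle h,r\rangle=\int\ell r\,d\pi$ for every $r\in H$. Taking $r(0)=r'(0)=0$ with $r''$ arbitrary shows that, almost everywhere,

$$h''(u)+\{h(1)-h(0)\}(1-u)=\int_u^1(v-u)\ell(v)\,d\pi(v).$$

If $u=\Psi(z)$ with $z\ge x+T/x$, then

$$\int_u^1(v-u)^2\,d\pi(v)\le2e^{-T}\psi(x)^2\varphi(x)/x^3 .$$

Thus $|h''(u)|\le\{Ce^{-T/2}+o(1)\}M$, whereas $q''(u)\ge cM$, with $c$ and $C$ independent of $T$.

Fix $T$ so large that $(q-h)''\ge cM/2$ on $I=\Psi([x+T/x,\,x+(T+1)/x])$ for large $x$. Integrating $q-h$ against the second derivative of a non-negative bump on $I$ gives $\int_I(q-h)^2\,du\ge cM^2|I|^5$. Here $|I|\asymp\psi(x)/x$, and the density of $\pi$ on $I$ is comparable to $\varphi(x)/\psi(x)$. Therefore

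$$A(m)\ge cM^2\psi(x)^4\varphi(x)x^{-5}=ca(m).\qquad\square$$

**Proof of Theorem 1.** By Lemmas 6 and 7, the exact rate is $t_n$. The equation $m/a(m)=n$ is the equation defining $x_n$. Hence $t_n^2\sim x_n^{2\alpha-5}\varphi(x_n)$, and eliminating $\varphi(x_n)$ gives (5). For $\Psi=\Phi$ we have $\varphi(x_n)=x_n^2n^{-1/2}$ and $x_n^2\sim\log n$, so $t_n^2\sim(n\log n)^{-1/2}$. □

**Proof of Theorem 2.** Replace $L(v)$ by $\int L(ve^w)b(w)\,dw$, where $b$ is a smooth probability density supported in $[0,1]$. This changes $L$ by bounded factors, preserves monotonicity, and ensures that $|v^jL^{(j)}(v)|\le CL(v)$ for $j\le3$.

If (iii) holds, there is a smooth, positive and even density with $\psi(z)\propto z^{-1}L(z^2)^{-10/3}$ for large $z$. It satisfies (a.3) with $\alpha=-1$ and $\kappa=0$. Since $x_n^2\asymp\log n$, (5) gives (ii). Clearly (ii) implies (i).

Assume (i). The function $a(m)=m^{-4}L(\log m)^{10}$ is regularly varying with index $-4$, and $t_n\asymp r_n$. Since $\Lambda(m)\le4m^4$, Lemma 6(i) gives $A=O(a)$. For large $x$, put $m=\lceil e^{x^2}\rceil$ and $h=P_m\Psi^{-1}$. By (11),

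$$\|h\|\le CxL(x^2)^5 .$$

As $L$ grows at most polynomially,

$$\int_0^x[h\{\Psi(z)\}-z]^2\,dz\le CA(m)/\varphi(x)\le e^{-3x^2}.$$

By (7) and the boundedness of $\psi$, the function in square brackets has Lipschitz constant at most $x^C$. It is therefore bounded by 1 on $[0,x]$ for large $x$.

In particular, $|h|\le x+1$ on $I=[\Psi(0),\Psi(x)]$, an interval whose length is bounded below. Each $u\in I$ lies in a subinterval of $I$ of length $w=cL(x^2)^{-10/3}$. The mean value theorem on that subinterval gives

$$|h'(u)|\le2(x+1)/w+w^{1/2}\|h\|\le CxL(x^2)^{10/3}.$$

Since $h\{\Psi(x)\}-h\{\Psi(x/2)\}\ge x/2-2$, we conclude that

$$\Psi(x)-\Psi(x/2)\ge cL(x^2)^{-10/3}.$$

Summing over $x=2^j$ and using $\Psi\le1$ gives $\sum_jL(4^j)^{-10/3}<\infty$, which is equivalent to (iii). □

**Proof of Theorem 3.** We first determine when a null component is removed. Fix $k$ with $\beta_k=0$, and let $\check f$ minimize (3) with component $k$ omitted. Put $d=\check f-f_0$ and

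$$\Gamma=2\sup\{|(y-\check f,h(\hat\zeta_{\cdot k}))_n|:h\in H_0,\ \|h\|\le1\}.$$

By the subgradient conditions, $\hat f_k=0$ implies that $\Gamma\le\tau_n^2$ and that $\hat f$ and $\check f$ have the same fitted values. Conversely, $\Gamma<\tau_n^2$ implies $\hat f_k=0$.

Let $\mathcal G$ be the $\sigma$-field generated by $y$ and the columns $\hat z_{\cdot j}$, $j\ne k$. Let $\mathcal W$ be the span of these vectors and $\mathbf 1$. The vector $d$ is $\mathcal G$-measurable. In the linear model the pairs $(\hat X_i,y_i)$ are jointly Gaussian, so the invariance in Lemma 1 extends to $(\hat Z,y)$. Given $\mathcal G$, the projection of $\hat z_{\cdot k}$ onto $\mathcal W^\perp$ therefore has a uniformly distributed direction.

Multiply this unit vector by an independent $\chi_{n-\dim\mathcal W}$ variable, and add an independent standard normal vector in $\mathcal W$. The result is a vector $G\sim N(0,I_n)$ independent of $\mathcal G$.

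Now $(\hat z_{\cdot k},y)_n=(\hat z_{\cdot k},\epsilon+\eta-f_0)_n=O_p(n^{-1/2})$. The residual of $y$ on $\mathbf 1$ and the other columns has empirical norm tending to $\sigma$. Hence the projection of $\hat z_{\cdot k}$ onto $\mathcal W$ has empirical norm $O_p(n^{-1/2})$, and so $\|G-\hat z_{\cdot k}\|_n=O_p(n^{-1/2})$.

With suprema taken over the unit ball of $H_0$,

$$E\Big[\sup_h\big(d,h\{\Phi(G)\}\big)_n^2\,\Big|\,\mathcal G\Big]=n^{-1}\|d\|_n^2\sum_l\rho_l .$$

The functions $h\circ\Phi$ are uniformly Lipschitz by (7). Thus

$$\sup_h|(d,h(\hat\zeta_{\cdot k}))_n|=\|d\|_n\,O_p(n^{-1/2}).\tag{14}$$

Also $\sum_l\rho_le_l(u)^2\le2$ by (7). Conditioning on the curves and using Lemma 1 gives

$$\sup_h|(y-f_0,h(\hat\zeta_{\cdot k}))_n|=O_p(n^{-1/2}).\tag{15}$$

Next, Lemma 7 gives $A(m)\asymp(m\log m)^{-1}$. Take $m=\lceil(n/\log n)^{1/5}\rceil$ and $\tilde f=P_mf_0$. Then $\delta(\tilde f)=O_p(\gamma_n)$, $J(\tilde f)\le Cm^2\gamma_n$ and $m^2\asymp n^{1/2}\gamma_n$. Whenever $T_n=n^{1/2}\tau_n^2$ is bounded away from zero, Lemma 3 gives

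$$\delta(\hat f)=O_p(T_n^{1/2}\gamma_n),\qquad J(\hat f)=O_p(m^2\gamma_n),\tag{16}$$

and likewise for $\check f$.

For (ii), the error bound is (16). By (14)–(16), $\Gamma=O_p(n^{-1/2})=o_p(\tau_n^2)$, so each null component is removed w.h.p. By (9) and (16), $\|P_m\hat f-\tilde f\|_2=o_p(1)$. Since $\|\tilde f_j\|_2\to|\beta_j|$, every non-null component is retained w.h.p.

For (i), we may pass to subsequences and assume that either $T_n\to0$ or $T_n\ge c$.

If $T_n\to0$, take $h=\rho_1^{1/2}e_1$. On the event in (i), the inequality $\Gamma\le\tau_n^2$ and (14) bound $|(y-f_0,h(\hat\zeta_{\cdot k}))_n|$ by a term that is $o_p(n^{-1/2})$. Given the curves, this inner product is normal with variance $\sigma^2\{\rho_1+o_p(1)\}/n$. So the probability of the event tends to zero.

If $T_n\ge c$, put $K_n=\min(c_n^{-1},\log n)$ and $m'=\lceil K_nm\rceil$. Lemma 5 gives $\mathrm{dist}_n(\eta,V_{m'})\ge cK_n^{-1/2}\gamma_n$ w.h.p. By (9) and (16), $\mathrm{dist}_n(\hat f,V_{m'})=O_p(K_n^{-2}\gamma_n)$. Hence $\delta(\hat f)\ge cK_n^{-1/2}\gamma_n/2>c_n\gamma_n$ w.h.p. □

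**Proof of Theorem 4.** Suppose first that $\delta_n^*=O_p(n^{-\varrho})$ under $\Phi$, with $1/4<\varrho<2/5$. Put $p=2\varrho/(1-2\varrho)\in(1,4)$. The bound $\Lambda(m)\le m^{1+o(1)}$ from Lemma 7 depends only on $\Phi$, so Lemma 6(i) gives

$$A(m)=O(m^{-p}).\tag{17}$$

For (i), we may decrease $\varrho$ so that (17) applies. The $j$th dyadic block $h_j$ in the expansion of $g_k\circ\Phi^{-1}$ satisfies

$$\|h_j\|_\infty\le2^{-j(p-1)/2+o(j)},\qquad \|h_j'\|_\infty\le C4^j .$$

Summing $\min(2\|h_j\|_\infty,\,|u-v|\,\|h_j'\|_\infty)$ over $j$ shows that $g_k\circ\Phi^{-1}$ extends to a Hölder continuous function on $[0,1]$. The conclusion follows from $1-\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.

For (iii), let $\psi$ and $\theta$ refer to $\Psi_1$, and put $x=2(\log n)^{1/2}$. Let $\tilde f_k\in H$ equal $g_k\circ\Psi_1^{-1}$ for $|z|\le x$ and be affine elsewhere. On $|z|\le x$, its first two derivatives are $g_k'/\psi$ and $(g_k''+\theta g_k')/\psi^2$. Both are bounded by $n^{o(1)}$, because $\kappa=0$. Thus $\tilde f=b_0+\sum_k\tilde f_k$ has $J(\tilde f)\le n^{o(1)}$, and $\delta(\tilde f)=O_p(n^{-1/2+o(1)})$ by Lemma 1. Apply Lemma 3 with $m=\lceil n^{1/5}\rceil$ and $\tau_n^2=C_0m^{-2}t$.

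For (ii) with $\varrho\le1/4$, apply the same construction to moving averages of the $g_k$ over windows of length $n^{-1/3}$. Condition (a.1) gives $J(\tilde f)\le n^{1/3+o(1)}$ and $\delta(\tilde f)=O_p(n^{-1/3+o(1)})$. Lemma 3 with $m=\lceil n^{1/3}\rceil$ gives the rate $n^{-1/3+o(1)}$, which suffices.

In the remaining cases take $m=\lceil n^{1-2\varrho}\rceil$, so that $t\sim n^{-\varrho}$. Under $\Phi$ there is an $\tilde f$ with $\delta(\tilde f)=O_p(t)$ and $J(\tilde f)\le Cm^2t$. For $\varrho<2/5$ it is $P_mf_0$, by (11) and (17), and for $\varrho=2/5$ it is $f_0$.

The map $U=\Phi\circ\Psi_1^{-1}$ fixes 0 and 1. Its derivatives $U'=\varphi/\psi$ and $U''=(\theta-z)\varphi/\psi^2$ are bounded, because $\kappa=0$. The chain rule, a change of variable and (7) give $\|h\circ U\|\le C\|h\|$ for $h\in H$. Composing the components of $\tilde f$ with $U$ therefore gives the same fitted values under $\Psi_1$, with $J\le Cm^2t$. Lemma 3 completes the proof. □
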